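\documentclass[a4paper,11pt,DIV=11,abstract=on]{scrartcl}
\usepackage{mathtools,amsmath,amsthm,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\setkomafont{sectioning}{\rmfamily\bfseries}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\tT}{\mathrm{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\OO}{\mathcal{O}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{On the Set of Minimizers of the\\ Rotational Invariant $L_1$-Norm PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The rotational invariant $L_1$-norm PCA fits a subspace to finitely many data points by minimizing the sum of their distances to it.
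Its minimizer was originally claimed to be unique, but a simple example has two.
We ask what the set of minimizers can look like and determine all possibilities up to homeomorphism.
For hyperplanes and spanning data the set is known to be finite.
We prove that in every codimension $m\ge 2$ the spaces which occur are exactly the nonempty compact polyhedra.
Every closed smooth manifold occurs even without anchor points, that is, within the region where the objective function is analytic.
The construction is efficient and shows that in codimension two the minimization problem is complete for the existential theory of the reals.
\end{abstract}

%----------------------------------------------
\section{Introduction}\label{sec:intro}
%----------------------------------------------
Let $y_1,\ldots,y_N$ be nonzero data points which span $\RR^d$, and let $1\le K<d$.
Principal component analysis (PCA) looks for a $K$-dimensional subspace $L$ minimizing $\sum_{i=1}^N\|P_L^\perp y_i\|^2$,
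where $P_L^\perp$ is the orthogonal projection onto $L^\perp$.
Its solution set is completely understood.
It is a single point unless the $K$-th and $(K+1)$-st largest eigenvalues of $\sum_i y_iy_i^\tT$ agree,
and then it is a Grassmannian of the corresponding eigenspace.

Squared distances give outliers a large influence. Dropping the squares leads to
\begin{equation}\label{E}
 E(L)\coloneqq\sum_{i=1}^N\|P_L^\perp y_i\|,\qquad \MM\coloneqq\argmin_{\dim L=K}E(L),
\end{equation}
the \emph{rotational invariant $L_1$-norm PCA} of Ding et al.~\cite{Ding}.
Recovery guarantees for this model can be found in \cite{LLMZ,MZL}, and Clarkson and Woodruff \cite{CW} proved that minimizing $E$ is NP-hard.
A subspace containing a data point is called an \emph{anchor point}. Away from the anchor points, $E$ is analytic.

Ding et al.\ asserted that the minimizer is unique.
Neumayer, Nimmer, Setzer and Steidl \cite[Sect.~4]{NNSS} refuted this by an example with two optimal lines in the plane.
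They then used the Kurdyka--{\L}ojasiewicz property to prove that the iteration from \cite{Ding} converges
if its iterates and one of its accumulation points avoid the anchor set.
As a consequence they obtained local convergence near differentiable local minimizers which are \emph{isolated} \cite[Sect.~5]{NNSS}.
This raises the question whether a minimizer can fail to be isolated and, more generally, which sets occur as $\MM$.

There are reasons to expect that $\MM$ is always finite.
This is true for $K=d-1$, where each minimizer is spanned by data points, see \cite{SW}.
Finitely many spanning points have a finite symmetry group, so no continuum can come from symmetry.
Eigenvalue ties do not help either: if the data form an orthonormal basis, every subspace is optimal for PCA, but only the coordinate subspaces minimize $E$.
For a smoothed version of $E$, Lerman and Maunu \cite[Sect.~3.1.1]{LM} noted that they could neither exclude nor construct
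a continuum of stationary points for discrete data.

In this paper, we show that the expectation fails completely as soon as $K\le d-2$.
In every codimension $m=d-K\ge2$, each nonempty compact set defined by finitely many polynomial equations and non-strict inequalities
is realized as $\MM$ through an analytic embedding.
Thus the optimal subspaces may form an arc, a Klein bottle, or any other compact polyhedron.
An arc is already obtained from $42$ points in $\RR^{10}$.
The same gap between codimensions one and two appears in the complexity of the problem:
deciding whether $\min E\le c$ belongs to NP for $K=d-1$, while we prove it to be $\exists\RR$-complete for $K=d-2$.

Universality theorems of this kind go back to Mn\"ev \cite{Mnev} and are known, e.g., for planar linkages \cite{KM} and Nash equilibria \cite{Datta}.
From this line of work we borrow the decomposition of polynomials into elementary operations.
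Expressing a square through a fractional linear function is an idea used in \cite{AAM}.
The difficulty specific to \eqref{E} is that the model has no constraints with which to impose such operations.
We start with a tight frame, for which a large family of subspaces \emph{maximizes} $E$.
Then we split the data points into sums of vectors. This raises the energy everywhere outside a prescribed part of the family, and that part becomes the set of minimizers.

Section~\ref{sec:prelim} fixes the notation and lists the results we quote.
General properties of $\MM$ and two operations on data sets are the subject of Section~\ref{sec:model}.
In Section~\ref{sec:cube}, we construct data whose minimizers form a cube.
The universality theorem is deduced in Section~\ref{sec:univ}, and Section~\ref{sec:compl} contains the complexity results.

%----------------------------------------------
\section{Preliminaries on Grassmannians and Semi-Algebraic Sets}\label{sec:prelim}
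%----------------------------------------------
We regard the Grassmannian $G_{d,K}$ of $K$-dimensional subspaces of $\RR^d$ as a compact algebraic submanifold of $\RR^{d,d}$ by means of $L\mapsto P_L^\perp$.
In codimension two a different description is more convenient.
Given $\nu>0$, each $L\in G_{d,d-2}$ is the kernel $\mathcal N(R)$ of a matrix $R\in\RR^{2,d}$ with $RR^\tT=\nu I_2$, and then
\begin{equation}\label{R}
 P_L^\perp=\tfrac1\nu R^\tT R,\qquad \sqrt\nu\,E(L)=\sum_{i=1}^N|Ry_i|.
\end{equation}
Here we identify $\RR^2$ with $\CC$ and write $|\cdot|$ for its norm.
For $u,v\in\RR^2$ we set $u\wedge v\coloneqq u_1v_2-u_2v_1$.

A \emph{basic set} is a set of the form
\begin{equation}\label{S}
 S=\{s\in\RR^r: p_j(s)=0\ \text{for all } j,\quad q_k(s)\ge0\ \text{for all } k\}
\end{equation}
with finitely many real polynomials $p_j,q_k$. It is \emph{algebraic} if there are no inequalities.
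A \emph{compact polyhedron} is the underlying space of a finite simplicial complex.
If the complex has the vertices $1,\ldots,r$, this space is the basic set given by $s_1,\ldots,s_r\ge0$, $\sum_a s_a=1$,
and $\prod_{a\in I}s_a=0$ for all nonempty $I\subset\{1,\ldots,r\}$ which are not faces.
We use two classical results, see \cite[Sects.~9.2 and 14.1]{BCR}.

\begin{theorem}\label{thm:classical}
\begin{enumerate}
\item Every compact semi-algebraic set is homeomorphic to a compact polyhedron.
\item (Nash, Tognoli) Every closed smooth manifold is diffeomorphic to a nonsingular algebraic set.
\end{enumerate}
\end{theorem}

The class $\exists\RR$ consists of the decision problems which reduce in polynomial time to the question whether a set \eqref{S}
given by integer polynomials is nonempty. It contains NP.
The following problem is known as ETR-INV.

\begin{theorem}[\cite{AAM}]\label{thm:inv}
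It is $\exists\RR$-complete to decide whether a system of equations of the forms $s_a=1$, $s_a+s_b=s_c$ and $s_as_b=1$ has a solution in $[\frac12,2]^r$.
\end{theorem}

%----------------------------------------------
\section{Model Analysis}\label{sec:model}
%----------------------------------------------
We begin with the restrictions which $\MM$ always obeys. The second one is well known \cite{SW}.
The third one shows that any example with several minimizers needs specially chosen data.

\begin{lemma}\label{lem:basic}
Let the data span $\RR^d$.
\begin{enumerate}
\item The set $\MM$ is homeomorphic to a nonempty compact polyhedron.
\item If $K=d-1$, then every minimizer is spanned by data points. In particular, $\MM$ is finite.
\item Different minimizers have different distance vectors $(\|P_L^\perp y_i\|)_{i=1}^N$.
For almost all $\alpha\in(0,\infty)^N$, the data $\alpha_1y_1,\ldots,\alpha_Ny_N$ have exactly one minimizer.
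\end{enumerate}
\end{lemma}

\begin{proof}
1. The function $E$ is continuous and semi-algebraic on the compact set $G_{d,K}$, so Theorem~\ref{thm:classical} applies.

2. The optimal normal directions are given by the points of largest Euclidean norm in the polytope $\{v:\sum_i|\langle y_i,v\rangle|\le1\}$, and these points are vertices.
A vertex $v$ is orthogonal to $d-1$ linearly independent data points.
Otherwise $\sum_i|\langle y_i,\cdot\rangle|$ would be linear near $v$ on a two-dimensional subspace.

3. The convex hull of $G_{d,K}$ is $\mathcal F=\{Q=Q^\tT: 0\preceq Q\preceq I_d,\ \tr Q=d-K\}$.
The function $F(Q)\coloneqq\sum_i(y_i^\tT Qy_i)^{1/2}$ is concave and extends $E$, so that $\min_{\mathcal F}F=\min E$.
Suppose that two minimizers have the same distance vector. Then the midpoint $Q$ of their projections minimizes $F$ and is not a projection.
Since its trace is an integer, the eigenvectors of $Q$ with eigenvalues in $(0,1)$ span a space $W$ of dimension at least two.
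Some $y_i$ is not orthogonal to $W$, and we can choose a symmetric matrix $H$ with range in $W$, $\tr H=0$ and $y_i^\tT Hy_i\ne0$.
For small $\varepsilon>0$ we have $Q\pm\varepsilon H\in\mathcal F$.
Strict concavity of the square root gives $F(Q+\varepsilon H)+F(Q-\varepsilon H)<2F(Q)$, a contradiction.

Finally, $\alpha\mapsto\min_L\sum_i\alpha_i\|P_L^\perp y_i\|$ is concave and hence differentiable almost everywhere.
The distance vector of each minimizer is a supergradient, which implies the last claim.
\end{proof}

To \emph{split} a data point means to replace it by finitely many nonzero vectors whose sum is this point.
By the triangle inequality, splitting does not decrease $E(L)$ for any $L$.
In codimension two, the increase caused by a split into two vectors is measured by
\[
 \sigma(u,v)\coloneqq\tfrac12\bigl(|u+v|+|u-v|\bigr)-|u|\ge0,\qquad u,v\in\RR^2 .
\]

\begin{lemma}\label{lem:sigma}
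For all $u,v\in\RR^2$ we have
\[
 |v|\le\sigma(u,v)+|u|\qquad\text{and}\qquad (u\wedge v)^2\le|u|^2\,\sigma(u,v)\bigl(\sigma(u,v)+2|u|\bigr).
\]
If $u\ne0$ and $\varphi\in\RR$, then $\sigma(u,\varphi u)=0$ if and only if $|\varphi|\le1$.
\end{lemma}

\begin{proof}
Only the second inequality needs an argument. After a rotation, $u=(u_1,0)$ with $u_1\ge0$, and
\[
 2\bigl(\sigma(u,v)+u_1\bigr)=|(u_1+v_1,v_2)|+|(u_1-v_1,v_2)|\ge2\,(u_1^2+v_2^2)^{1/2}.
\]
Hence $v_2^2\le\sigma(u,v)(\sigma(u,v)+2u_1)$, while $u\wedge v=u_1v_2$.
\end{proof}

The second operation raises the codimension or the dimension and keeps the minimizers.

\begin{lemma}\label{lem:lift}
Regard spanning data in $\RR^d$ as points of $\RR^{d+1}=\RR^d\oplus\RR e$, $\|e\|=1$, and add the point $\beta e$.
\begin{enumerate}
\item For small $\beta>0$, the set of minimizers in $G_{d+1,K}$ is $\MM$.
\item For large $\beta$, the set of minimizers in $G_{d+1,K+1}$ is $\{L\oplus\RR e:L\in\MM\}$.
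\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tilde E$ be the new energy.
In both cases, a competitor can be written as $\tilde L=L'\oplus\RR(ca+se)$ with $L'\subset\RR^d$, a unit vector $a\in\RR^d$ orthogonal to $L'$, and $c^2+s^2=1$. Then
\[
 \|P_{\tilde L}^\perp e\|=|c|,\qquad
 \|P_{\tilde L}^\perp y_i\|^2=\|P_{L'}^\perp y_i\|^2-c^2\langle y_i,a\rangle^2=\|P_{L'\oplus\RR a}^\perp y_i\|^2+s^2\langle y_i,a\rangle^2 .
\]
1. Let $\lambda>0$ be the smallest eigenvalue of $\sum_iy_iy_i^\tT/(2\|y_i\|)$ on $\RR^d$.
Since all distances of $y_i$ are at most $\|y_i\|$ and $|c|\ge1-s^2$, we obtain
$\tilde E(\tilde L)\ge E(L'\oplus\RR a)+\beta+(\lambda-\beta)s^2$, with equality for $s=0$. It suffices to take $\beta<\lambda$.

2. Here $\tilde E(\tilde L)\ge E(L')+(\beta-\sum_i\|y_i\|)|c|$, with equality for $c=0$.
\end{proof}

%----------------------------------------------
\section{A Cube of Minimizers}\label{sec:cube}
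%----------------------------------------------
In this section, we fix $n\ge1$ and set
\[
 d\coloneqq8n+2,\qquad K\coloneqq d-2,\qquad \nu\coloneqq2n+1 .
\]
All constants hidden in the notation $\OO(\cdot)$ are absolute. In particular, they do not depend on $n$.

By Lemma~\ref{lem:sigma}, splitting can penalize two residual vectors for not being parallel.
We therefore look for a family of subspaces along which the residuals of a tight frame have constant length,
and which is locally described by parallelism conditions alone.

\paragraph{Two Coupled Circles.}
For $|x|<1$ let
\[
 \gamma(x)\coloneqq\Bigl(x,\ \sqrt{1-x^2},\ \frac{5x-4}{5-4x},\ \frac{3\sqrt{1-x^2}}{5-4x}\Bigr).
\]
Both $(\gamma_1,\gamma_2)$ and $(\gamma_3,\gamma_4)$ are unit vectors.
Their angles are the eccentric and the true anomaly of a Kepler ellipse of eccentricity $\frac45$.
We have $\gamma(0)=(0,1,-\frac45,\frac35)$ and $\gamma'(0)=(1,0,\frac9{25},\frac{12}{25})$, so that
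\begin{equation}\label{slope}
 |\gamma_j(x)-\gamma_j(0)|\le|x|,\qquad j=1,\ldots,4,
\end{equation}
for small $|x|$. The point of this curve is that all mixed products are affine functions of $\gamma$:
\begin{equation}\label{prod}
\begin{aligned}
 4\gamma_1\gamma_3&=4-5\gamma_1+5\gamma_3,&\qquad 4\gamma_1\gamma_4&=5\gamma_4-3\gamma_2,\\
 4\gamma_2\gamma_3&=3\gamma_4-5\gamma_2,& 4\gamma_2\gamma_4&=3\gamma_1-3\gamma_3 .
\end{aligned}
\end{equation}
These identities are checked by multiplying with $5-4x$.

We identify $\RR^d$ with $\CC^{4n+1}$ and denote the standard basis of the latter by $e_0$ and $e_{a,j}$, $a=1,\ldots,n$, $j=1,\ldots,4$.
The columns of a matrix $R\in\RR^{2,d}$ are then $Re_\ell$ and $R(\ii e_\ell)$, where $\ell$ runs through the $4n+1$ indices.
For $\xi\in\RR^{4n+1}$, let $R[\xi]$ be the map $y\mapsto\sum_\ell\xi_\ell y_\ell\in\CC$. It satisfies $R[\xi]R[\xi]^\tT=\|\xi\|^2I_2$.
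For $t\in(-1,1)^n$ we define
\[
 \xi(t)\coloneqq\bigl(1,\gamma(t_1),\ldots,\gamma(t_n)\bigr),\qquad R_t\coloneqq R[\xi(t)],\qquad L_t\coloneqq\mathcal N(R_t).
\]
Then $R_tR_t^\tT=\nu I_2$. By \eqref{R} we have $t_a=\nu\langle e_0,P_{L_t}^\perp e_{a,1}\rangle$.
Hence $t\mapsto L_t$ is an analytic embedding into $G_{d,d-2}$.

\paragraph{Base Points and Links.}
Let $\omega_0\coloneqq(3+4\ii)/5$. The set $\BB$ of \emph{base points} consists of the $4\nu$ vectors
\begin{align*}
 &\omega e_0, && \omega\in\{1,\ii,\omega_0,\ii\omega_0\},\\
 &\omega(e_{a,1}\pm\ii e_{a,2}),\quad \omega(e_{a,3}\pm\ii e_{a,4}), && \omega\in\{1,\ii\},\ a=1,\ldots,n .
\end{align*}
The first line contains two orthonormal bases of $\CC e_0$.
The second one is an orthogonal basis of the complement, consisting of vectors of squared length $2$.
Thus $\sum_{z\in\BB}zz^\tT=2I_d$.
Whenever $RR^\tT=\nu I_2$, it follows that $\sum_{z\in\BB}|Rz|^2=4\nu$, and therefore
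\begin{equation}\label{loss}
 \sum_{z\in\BB}|Rz|=4\nu-\tfrac12\Delta(R),\qquad \Delta(R)\coloneqq\sum_{z\in\BB}\bigl(|Rz|-1\bigr)^2\le8\nu .
\end{equation}
Since $|R_tz|=1$ for all $z\in\BB$, every $L_t$ maximizes the energy of the base points.

Next, for each $a=1,\ldots,n$ we introduce $15$ triples $(z,g,j)$ with $z\in\BB$, which we call \emph{links}.
Suppressing the index $a$, we set
\[
 b_{13}\coloneqq\tfrac14(4e_0-5e_1+5e_3),\quad b_{14}\coloneqq\tfrac14(5e_4-3e_2),\quad
 b_{23}\coloneqq\tfrac14(3e_4-5e_2),\quad b_{24}\coloneqq\tfrac34(e_1-e_3).
\]
The twelve links of the first kind are
\begin{equation}\label{link1}
 (\omega e_0,\ \omega e_j,\ j),\qquad \omega\in\{1,\ii,\omega_0\},\quad j=1,\ldots,4,
\end{equation}
and the three links of the second kind are
\begin{equation}\label{link2}
 (e_1+\ii e_2,\ b_{13}+\ii b_{23},\ 3),\quad (e_1+\ii e_2,\ b_{14}+\ii b_{24},\ 4),\quad (e_3+\ii e_4,\ b_{23}+\ii b_{24},\ 2).
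\end{equation}
By \eqref{prod}, every link satisfies $R_tg=\gamma_j(t_a)R_tz$.
We associate with it the vector $f\coloneqq g-\gamma_j(0)z$, for which
\begin{equation}\label{par}
 R_tf=\bigl(\gamma_j(t_a)-\gamma_j(0)\bigr)R_tz .
\end{equation}
So $R_tf$ and $R_tz$ are parallel. The next lemma is a quantitative converse.

\begin{lemma}\label{lem:rigid}
There is an absolute constant $\varepsilon_0>0$ with the following property.
Let $RR^\tT=\nu I_2$ and $|Rf|\le\varepsilon_0$ for all links, and let $\eta$ be the maximum of $|Rz\wedge Rf|$ over all links.
Then $\eta=\OO(1)$ and
\[
 |Rz|=1+\OO(\eta)\qquad\text{for all } z\in\BB .
\]
If $\eta=0$, then $R=GR_t$ for some $t\in(-1,1)^n$ and some orthogonal matrix $G\in\RR^{2,2}$.
\end{lemma}

\begin{proof}
1. We start with an observation. If $G\in\RR^{2,2}$ and all columns of $R-GR_t$ have length at most $\varepsilon$,
then the singular values of $G$ lie in $[1-2\varepsilon,1+2\varepsilon]$.
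Indeed, for a unit vector $v\in\RR^2$ the numbers $\|R^\tT v\|=\sqrt\nu$ and $\|R_t^\tT G^\tT v\|=\sqrt\nu\,|G^\tT v|$
differ by at most $\sqrt d\,\varepsilon\le2\sqrt\nu\,\varepsilon$.

Now define $G$ by $G\omega\coloneqq R(\omega e_0)$, $\omega\in\CC$.
The columns of $R-GR_0$ are zero or equal to $Rf$ for a link \eqref{link1} with $\omega\in\{1,\ii\}$.
For $\varepsilon_0\le\frac14$, the singular values of $G$ thus lie in $[\frac12,\frac32]$.
In particular, the columns of $R$ and of $\tilde R\coloneqq G^{-1}R$ are $\OO(1)$.
Since all vectors $z$ and $g$ have bounded $\ell_1$-norm, we get $\eta=\OO(1)$.
Moreover, $\tilde R(\omega e_0)=\omega$ for all $\omega\in\CC$, and every link satisfies
\begin{equation}\label{wedge}
 \tilde Rz\wedge\tilde Rg=(\det G)^{-1}\,Rz\wedge Rf=\OO(\eta).
\end{equation}

2. Fix $\ell\ne0$ and write $\tilde Re_\ell=(u_1,u_2)$ and $\tilde R(\ii e_\ell)=(v_1,v_2)$.
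For the three links \eqref{link1} belonging to $e_\ell$, the left-hand side of \eqref{wedge} equals
\[
 u_2,\qquad -v_1,\qquad \tfrac1{25}\bigl(9u_2-16v_1+12(v_2-u_1)\bigr).
\]
Hence $u_2$, $v_1$ and $v_2-u_1$ are $\OO(\eta)$.
Setting $\xi_\ell\coloneqq u_1$ and $\xi_0\coloneqq1$, we see that all columns of $\tilde R-R[\xi]$ are $\OO(\eta)$.
From $|\tilde Rf|\le2\varepsilon_0$ we also get $|\xi_\ell-\xi_\ell(0)|\le2\varepsilon_0$.

3. Fix $a$ and put $w\coloneqq(\xi_{a,1},\ldots,\xi_{a,4})$.
By the second step, \eqref{wedge} remains $\OO(\eta)$ if $\tilde R$ is replaced by $R[\xi]$.
For the links \eqref{link2}, after multiplication by $4$, this says $h(w)=\OO(\eta)$, where
\[
 h(w)\coloneqq\begin{pmatrix}
 3w_1w_4-4w_2-5w_2w_3\\
 3(w_1^2+w_2^2)-3w_1w_3-5w_2w_4\\
 3w_1w_3+5w_2w_4-3(w_3^2+w_4^2)
 \end{pmatrix}.
\]
By \eqref{par}, $h$ vanishes along $\gamma$. Its Jacobian with respect to $(w_2,w_3,w_4)$ at $\gamma(0)$ is
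\[
 \begin{pmatrix}0&-5&0\\3&0&-5\\3&\frac{24}5&\frac75\end{pmatrix}
\]
and has determinant $96$.
By the inverse function theorem, $w\mapsto(w_1,h(w))$ has a Lipschitz continuous inverse near $\gamma(0)$.
It sends $\gamma(w_1)$ to $(w_1,0)$.
If $\varepsilon_0$ is small enough, we conclude that $w=\gamma(t_a)+\OO(\eta)$ with $t_a\coloneqq w_1$.

4. By the second and third step, all columns of $R-GR_t$ are $\OO(\eta)$.
The initial observation now shows that the singular values of $G$ are $1+\OO(\eta)$.
Since $|R_tz|=1$, both remaining assertions follow.
\end{proof}

\paragraph{The Data.}
Let $\delta\coloneqq c_0/n^2$ with a rational constant $c_0>0$.
For $z\in\BB$, denote by $n_z\le4n$ the number of links starting with $z$.
We split the base points into the $38n+4$ rational points
\begin{equation}\label{data}
 \frac1{16n}\Bigl(z\pm\frac f\delta\Bigr)\quad\text{for each link},\qquad\quad
 \Bigl(1-\frac{n_z}{8n}\Bigr)z\quad\text{for each } z\in\BB .
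\end{equation}
They span $\RR^d$, and they are nonzero because $R_0f=0\ne R_0z$.

\begin{theorem}\label{thm:cube}
If the absolute constant $c_0$ is small enough, then for every $n$ the data \eqref{data} satisfy
\[
 \min_{G_{d,d-2}}E=4\sqrt\nu\qquad\text{and}\qquad\MM=\bigl\{L_t: t\in[-\delta,\delta]^n\bigr\}.
\]
A minimizer $L_t$ is an anchor point if and only if $t$ lies on the boundary of the cube.
\end{theorem}

\begin{proof}
For $L=\mathcal N(R)$ with $RR^\tT=\nu I_2$, equations \eqref{R} and \eqref{loss} give
\begin{equation}\label{energy}
 \sqrt\nu\,E(L)=4\nu-\tfrac12\Delta(R)+\frac1{8n}\sum_{\text{links}}\sigma\bigl(Rz,Rf/\delta\bigr).
\end{equation}

1. Let $t\in[-\delta,\delta]^n$. Then $\Delta(R_t)=0$.
For small $c_0$, all terms $\sigma$ vanish by \eqref{slope}, \eqref{par} and Lemma~\ref{lem:sigma}. Thus $E(L_t)=4\sqrt\nu$.
Further, $R_t(z\pm f/\delta)$ vanishes for one of the signs exactly if $|\gamma_j(t_a)-\gamma_j(0)|=\delta$.
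This is impossible for $|t_a|<\delta$, and it happens with $j=1$ for $|t_a|=\delta$.

2. Conversely, suppose that $E(L)\le4\sqrt\nu$.
By \eqref{energy} and \eqref{loss}, the term $\sigma=\sigma(Rz,Rf/\delta)$ of each link satisfies
\begin{equation}\label{sigbound}
 \sigma\le4n\,\Delta(R)\le96n^2 .
\end{equation}
Since $|Rz|\le\sqrt{2\nu}\le3n^2$, Lemma~\ref{lem:sigma} yields $|Rf|\le99n^2\delta=99c_0$.
For $99c_0\le\varepsilon_0$ we may apply Lemma~\ref{lem:rigid} and obtain $|Rz|=\OO(1)$ and $\Delta(R)=\OO(n\eta^2)$.
By \eqref{sigbound}, we therefore have both $\sigma=\OO(n^2\eta^2)$ and $\sigma+2|Rz|=\OO(n^2)$.
For a link at which $\eta$ is attained, Lemma~\ref{lem:sigma} gives
\[
 \frac{n^4\eta^2}{c_0^2}=\frac{\eta^2}{\delta^2}\le|Rz|^2\,\sigma\,\bigl(\sigma+2|Rz|\bigr)\le Cn^4\eta^2
\]
with an absolute constant $C$ which is independent of $c_0$.
If $Cc_0^2<1$, this forces $\eta=0$.
Hence $R=GR_t$ with an orthogonal $G$, so that $L=L_t$ and $\Delta(R)=0$.
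By \eqref{sigbound}, all terms $\sigma$ vanish.
For the links $(e_0,e_{a,1},1)$ this means $\sigma(1,t_a/\delta)=0$, i.e., $|t_a|\le\delta$.
\end{proof}

The case $n=1$ uses $42$ points in $\RR^{10}$. Together with Lemma~\ref{lem:lift} it gives the following.

\begin{corollary}\label{cor:arc}
Whenever $8\le K\le d-2$, there are finitely many points spanning $\RR^d$ for which $\MM\subset G_{d,K}$ is an arc.
\end{corollary}

%----------------------------------------------
\section{Universality}\label{sec:univ}
%----------------------------------------------
We now cut prescribed subsets out of the cube.
An \emph{admissible system} for $t\in(-1,1)^n$ consists of finitely many conditions
\begin{equation}\label{system}
 \langle c,\xi(t)\rangle=0\quad(c\in\mathcal C),\qquad t_a\ge0\quad(a\in\mathcal I),
\end{equation}
where $\mathcal C\subset\RR^{4n+1}$ and $\mathcal I\subset\{1,\ldots,n\}$ are not both empty.
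Note that any affine equation in the quantities $t_a$ and $\gamma_3(t_a)$, $a=1,\ldots,n$, has the required form.

\begin{lemma}\label{lem:cut}
Let $T$ be the set of solutions of \eqref{system} in $[-\delta,\delta]^n$.
The data \eqref{data} can be split further in such a way that $E\ge4\sqrt\nu$ on $G_{d,d-2}$, with equality exactly on $\{L_t:t\in T\}$.
For $t\in(-\delta,\delta)^n$, the number of data points in $L_t$ equals the number of indices $a\in\mathcal I$ with $t_a=0$.
\end{lemma}

\begin{proof}
The data \eqref{data} contain $\frac12e_0$.
With $\mu\coloneqq\frac14(|\mathcal C|+|\mathcal I|)^{-1}$, we split this point into $\frac14e_0$ and
\[
 \tfrac\mu2(e_0\pm\ii c)\quad(c\in\mathcal C),\qquad\quad \mu e_{a,1},\ \ \mu(e_0-e_{a,1})\quad(a\in\mathcal I).
\]
Splitting does not decrease the energy. By Theorem~\ref{thm:cube}, we thus have $E>4\sqrt\nu$ outside $\{L_t:t\in[-\delta,\delta]^n\}$.
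On this set,
\begin{equation}\label{excess}
 \sqrt\nu\,E(L_t)=4\nu+\mu\sum_{c\in\mathcal C}\Bigl(\sqrt{1+\langle c,\xi(t)\rangle^2}-1\Bigr)+\mu\sum_{a\in\mathcal I}\bigl(|t_a|-t_a\bigr),
\end{equation}
which proves the first claim.
The residuals of the new points are $\frac14$, $\frac\mu2(1\pm\ii\langle c,\xi(t)\rangle)$, $\mu t_a$ and $\mu(1-t_a)$.
Only $\mu t_a$ can vanish, which proves the second one.
\end{proof}

\begin{lemma}\label{lem:encode}
For every basic set $S$ as in \eqref{S} there is an $n$ such that the following holds for each $\kappa>0$.
There exist a polynomial map $\tau\colon\RR^r\to\RR^n$ and an admissible system whose solution set is $\tau(S)\cap(-1,1)^n$.
The first $r$ components of $\tau(s)$ are $\kappa s$, and the components with index in $\mathcal I$ are the $\kappa q_k(s)$.
Each component is $\kappa$ or $\kappa^2$ times a polynomial which does not depend on $\kappa$.
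\end{lemma}

\begin{proof}
Since $4xy=(x+y)^2-(x-y)^2$, there is a finite list of polynomials $\pi_1,\pi_2,\ldots$ which starts with $s_1,\ldots,s_r$,
contains all $p_j$ and $q_k$, and in which each further entry is an affine function of earlier entries or the square of an earlier entry.
We introduce a variable $t_a$ for each entry and set $\tau_a\coloneqq\kappa\pi_a$.

For a step $\pi_b=\alpha_0+\sum_{a<b}\alpha_a\pi_a$ we impose $t_b=\kappa\alpha_0+\sum_{a<b}\alpha_at_a$.
For a step $\pi_b=\pi_a^2$ we introduce two more variables $t_{b'},t_{b''}$ and impose
\begin{equation}\label{square}
 t_{b'}=-t_a,\qquad \gamma_3(t_a)+\gamma_3(t_{b'})=2\gamma_3(t_{b''}),\qquad 4\kappa\,t_b=5\,t_{b''}.
\end{equation}
The function $\gamma_3$ is injective on $(-1,1)$ and satisfies
\[
 \gamma_3(x)+\gamma_3(-x)=\frac{40(x^2-1)}{25-16x^2}=2\gamma_3\bigl(\tfrac45x^2\bigr).
\]
Hence \eqref{square} is equivalent to $t_{b'}=-t_a$, $t_{b''}=\frac45t_a^2$ and $t_b=t_a^2/\kappa$.
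Accordingly, we set $\tau_{b'}\coloneqq-\kappa\pi_a$ and $\tau_{b''}\coloneqq\frac45\kappa^2\pi_a^2$.

By induction along the list, $t\in(-1,1)^n$ solves these equations if and only if $t=\tau(s)$ with $s=(t_1,\ldots,t_r)/\kappa$.
It remains to add $t_a=0$ for one entry $\pi_a=p_j$ for each $j$, and $t_a\ge0$ for one entry $\pi_a=q_k$ for each $k$.
\end{proof}

Now we can prove the main result.

\begin{theorem}\label{thm:main}
Let $m\ge2$ and let $S\subset\RR^r$ be a nonempty compact basic set as in \eqref{S}.
Then there exist $d>m$, finitely many data points spanning $\RR^d$, an open set $U\supset S$ and an analytic embedding $\Gamma\colon U\to G_{d,d-m}$ such that
\[
 \MM=\Gamma(S).
\]
For $s\in S$, the minimizer $\Gamma(s)$ is an anchor point if and only if $q_k(s)=0$ for some $k$.
If the polynomials in \eqref{S} have rational coefficients, the data can be chosen rational.
\end{theorem}

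\begin{proof}
First let $m=2$. Take $n$ from Lemma~\ref{lem:encode}; this determines $d$ and $\delta$.
Since $S$ is compact, we can choose a rational $\kappa>0$ so small that $U\coloneqq\tau^{-1}((-\delta,\delta)^n)$ contains $S$.
The map $\Gamma(s)\coloneqq L_{\tau(s)}$ is a composition of two analytic embeddings.
Applying Lemma~\ref{lem:cut} to the system from Lemma~\ref{lem:encode}, we get $T=\tau(S)\ne\emptyset$, and all assertions follow.

For $m>2$ we apply the first part of Lemma~\ref{lem:lift} $m-2$ times with rational $\beta$.
The added points lie in none of the minimizers.
\end{proof}

\begin{corollary}\label{cor:top}
Fix a codimension $m\ge2$ and consider finite spanning data sets in all dimensions $d>m$.
\begin{enumerate}
\item A topological space is homeomorphic to the set of minimizers of $E$ on $G_{d,d-m}$ for some such data
if and only if it is homeomorphic to a nonempty compact polyhedron.
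\item Every nonempty closed smooth manifold is diffeomorphic to a set of minimizers which contains no anchor point.
\end{enumerate}
\end{corollary}

\begin{proof}
Compact polyhedra are basic sets, so the first part follows from Lemma~\ref{lem:basic} and Theorem~\ref{thm:main}.
For the second part, apply Theorem~\ref{thm:main} to the algebraic set provided by Theorem~\ref{thm:classical}.
\end{proof}

\begin{remark}
The usual modifications of the model do not remove these examples.
Huber smoothing replaces a distance $x<\varepsilon$ by $\frac\varepsilon2+\frac{x^2}{2\varepsilon}\ge x$ and leaves the other distances unchanged, see \cite{LLMZ,LM}.
If $\MM$ contains no anchor point, then all distances are bounded away from zero on $\MM$.
Hence the smoothed energy has the same set of minimizers for all small $\varepsilon$.
In particular, the continuum of stationary points discussed in \cite{LM} does occur, and it can consist of global minimizers.

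One may also optimize over affine subspaces $b+L$. For the data $\pm y_i$ we have
\[
 \|P_L^\perp(y_i-b)\|+\|P_L^\perp(y_i+b)\|\ge2\|P_L^\perp y_i\|,
\]
and equality requires $P_L^\perp b$ to be a multiple of $P_L^\perp y_i$.
These vectors span $L^\perp$, so for $m\ge2$ equality for all $i$ forces $b\in L$.
Thus the optimal affine subspaces are exactly the elements of $\MM$.
\end{remark}

\begin{remark}
Even a unique minimizer outside the anchor set can be extremely flat.
Describe $S=\{0\}\subset\RR$ by $s^{2^q}=0$, using $q$ squarings. Then $n=3q+1$ and $d=24q+10$.
The point $\tau(s)$ violates only the last equation of the system, so \eqref{excess} gives $E(\Gamma(s))-\min E\le C|s|^{2^{q+1}}$.
Hence a local error bound $\|P_L^\perp-P_{\Gamma(0)}^\perp\|\le C'(E(L)-\min E)^\theta$ requires $\theta\le2^{-q-1}$.
So the {\L}ojasiewicz exponent of $E$ in this sense can be exponentially small in $d$.
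\end{remark}

%----------------------------------------------
\section{Complexity and Anchor Points}\label{sec:compl}
%----------------------------------------------
Since $\delta=c_0/n^2$ with a fixed rational $c_0$, the data in Lemma~\ref{lem:cut} can be computed from a rational admissible system in polynomial time.
This allows us to sharpen the NP-hardness of exact minimization from \cite{CW}.

\begin{theorem}\label{thm:ER}
Given $y_1,\ldots,y_N\in\mathbb Q^d$ and a rational $c\ge0$, consider the problem of deciding whether $\min_{G_{d,K}}E\le c$.
For $K=d-1$ it belongs to NP. For $K=d-2$ it is $\exists\RR$-complete.
\end{theorem}

\begin{proof}
1. Let $K=d-1$. If the data do not span $\RR^d$, the minimum is zero.
Otherwise, by Lemma~\ref{lem:basic}, a certificate is given by $d-1$ linearly independent data points.
From them we compute a rational normal vector $v$ and check whether $(\sum_i|\langle y_i,v\rangle|)^2\le c^2\|v\|^2$.

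2. Let $K=d-2$. The problem lies in $\exists\RR$, because it asks for a real solution of
$RR^\tT=I_2$, $\rho_i\ge0$, $\rho_i^2=|Ry_i|^2$ and $\sum_i\rho_i\le c$.

For hardness, let $S\subset[\frac12,2]^r$ be the solution set of a system as in Theorem~\ref{thm:inv}.
The list in the proof of Lemma~\ref{lem:encode} needs only a bounded number of entries per variable and equation.
These entries are bounded on $[\frac12,2]^r$ by an absolute constant $B\in\mathbb N$.
Adding further variables together with the equations $t_a=0$, we arrange that $\nu=2n+1$ is a perfect square.
With $\kappa\coloneqq\delta/(2B)$ we have $\tau(S)\subset(-\delta,\delta)^n$.
By Lemma~\ref{lem:cut}, the resulting rational data satisfy $\min E\le4\sqrt\nu$ if and only if $S\ne\emptyset$.
\end{proof}

Conditions for strict local minimality at anchor points, based on one-sided directional derivatives, were studied in \cite[Sect.~6]{NNSS}.
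Our last result shows that on the Grassmannian no efficiently checkable condition is both necessary and sufficient, unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{thm:strict}
Given rational data and a rational subspace $L\in G_{d,d-2}$ which is promised to be a global minimizer,
it is coNP-hard to decide whether $L$ is a strict local minimizer, and also whether it is the only global minimizer.
This holds for instances where $L$ contains no data point, and for instances where it contains exactly one.
\end{theorem}

\begin{proof}
The partition problem asks whether given integers $k_1,\ldots,k_r$ satisfy $\sum_a\pm k_a=0$ for some choice of signs. It is NP-complete \cite{GJ}.
Consider the cone
\[
 S\coloneqq\Bigl\{s\in\RR^r: s_1^2=\ldots=s_r^2,\ \sum_{a=1}^rk_as_a=0\Bigr\}.
\]
It equals $\{0\}$ if there is no partition. Otherwise it contains a ray from the origin on which $s_1>0$.
Apply Lemma~\ref{lem:encode} with $\kappa=1$ and a list without constant terms, so that $\tau(0)=0$.
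Then Lemma~\ref{lem:cut} produces in polynomial time data with
\[
 \MM=\bigl\{L_{\tau(s)}: s\in S,\ \tau(s)\in[-\delta,\delta]^n\bigr\}.
\]
The rational subspace $L_0$ belongs to $\MM$ and contains no data point.
It is the only minimizer if there is no partition, and it is not isolated in $\MM$ otherwise.
After adding the inequality $s_1\ge0$ to the definition of $S$, the same alternative holds and $L_0$ contains exactly one data point.
\end{proof}

\begin{remark}
In Theorem~\ref{thm:main} the codimension is fixed, while $K$ grows with the description of $S$.
By Lemma~\ref{lem:basic} and Corollary~\ref{cor:arc}, the question whether $\MM$ can be infinite is settled for $K=d-1$ and for all $K\ge8$.
We do not know the answer for $K\le\min\{7,d-2\}$, in particular for lines in $\RR^3$.
\end{remark}

\end{document}
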